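# How Far Can a Score Function Estimator Built from M-estimators Be Improved?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kozek (2005) proposed to estimate the score function $J(p)=-f'(Q(p))/f(Q(p))$, where $Q$ is the quantile function, by regressing perturbed sample quantiles on their window widths. We determine how far this estimator can be improved in integrated squared error on $(0,1)$. The densities considered are $s$-Hölder on the line, $s>2$, vanish outside $[0,1]$, and need not be bounded away from zero. If the Hölder radius is not too small, the minimax risk is of exact order $n^{-\gamma}$, where $\gamma=\min\{(s-2)/(2s+2),\,1/6\}$. With windows of order $n^{-1/5}$, Kozek's estimator attains this order for all $s$ at once. Up to $o(n^{-\gamma})$ we find its risk, and the local minimax risk, at every density of the class. The leading terms differ by a factor of at most 2, and one Bernstein-type smoothing step closes the gap. At a fixed density with $s\ge 7/2$ that has a zero where $f''>0$, both risks are asymptotic to explicit multiples of $n^{-1/6}$, and their ratio tends to $2^{5/6}$.

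*AMS (2000) subject classification.* Primary 62G05; secondary 62C20, 62G20, 62G30.

*Keywords and phrases.* Local minimax risk, lower bounds, M-estimators, perturbed quantiles, rank tests, score function.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be a sample from a density $f$ with cumulative distribution function (cdf) $F$ and quantile function $Q$. Two functions are commonly called the score of $f$:
$$S(y)=-\frac{f'(y)}{f(y)}\qquad\text{and}\qquad J(p)=J_f(p)=S(Q(p)),\quad 0<p<1 .$$
We are concerned with $J$. It generates the asymptotically most powerful rank test for a shift, and the efficiency lost by using other scores is measured in $L^2(0,1)$, cf. Hájek and Šidák (1967). We therefore assess an estimator $\hat J$ by the risk
$$R_n(\hat J,f)=E_f\int_0^1\{\hat J(p)-J_f(p)\}^2\,dp .$$

Estimators of $J$ go back to Hájek (1962) and Beran (1974), and they remain in use in rank regression, cf. Tu et al. (2026). Csörgő and Révész (1986) gave rates for a nearest neighbour estimator when $f$ is strictly positive on an interval and satisfies further regularity conditions. Kozek (2005) obtained an estimator $\hat J_n$ as a linear combination of M-estimators, with no division by a density estimate. He proved its asymptotic normality at a fixed level and for fixed windows. He observed that it can break down near the boundary of the support, and he left the choice of windows open.

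The minimax theory known to us concerns $S$, with loss in $L^2(f)$. Dou et al. (2024) found the rate $n^{-2(s-1)/(2s+1)}$ for $s$-Hölder densities bounded away from zero. Wibisono et al. (2024) treated sub-Gaussian densities with Lipschitz scores, Zhang et al. (2024) Gaussian convolutions, and Lewis et al. (2025) log-concave densities. Such results do not determine the rate for $J$. The function $S$ ignores the weights of separated components of $f$, cf. Wenliang and Kanagawa (2020), whereas $J$ depends on them. In fact, our lower bound on the rate uses two densities with the same $S$.

For $s>2$ let $\ell$ be the largest integer smaller than $s$. Let $\mathcal F=\mathcal F(s,L)$ be the class of probability densities $f\in C^\ell(\mathbb R)$ that vanish outside $[0,1]$ and satisfy $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{s-\ell}$. Put
$$\gamma=\min\Big\{\frac{s-2}{2s+2},\ \frac16\Big\}.$$
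We show that for $L\ge L_0(s)$ the minimax risk over $\mathcal F$ is of exact order $n^{-\gamma}$. Thus three derivatives give $n^{-1/8}$, and smoothness beyond $7/2$ does not improve the rate. Kozek's estimator attains this order with windows that depend neither on the data nor on $s$ and $L$.

We also identify the constants. Let $c_k$ be the coefficients of $J_f$ in the orthonormal Legendre basis of $L^2(0,1)$, and put
$$r_n(f)=2\sum_{k\ge1}\big(1-e^{-k(k+1)/(2n)}\big)c_k^2,\qquad r_n^*(f)=\sum_{k\ge1}\big(1-e^{-k(k+1)/n}\big)c_k^2. \tag{1}$$
Termwise comparison gives $r_n^*\le r_n\le 2r_n^*$. Uniformly over $\mathcal F$ and up to $o(n^{-\gamma})$, the risk of $\hat J_n$ with these windows is $r_n(f)$ and the local minimax risk is $r_n^*(f)$. A smoothed version of $\hat J_n$ attains the latter. For fixed $f$ and $s\ge7/2$ we prove that $n^{1/6}r_n^*(f)\to A(f)$ and $n^{1/6}r_n(f)\to2^{5/6}A(f)$, where
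$$A(f)=\frac{6^{4/3}\,\Gamma(2/3)^2\,\Gamma(5/6)}{\pi}\sum_{y:\,f(y)=0}f''(y)^{2/3}\{F(y)(1-F(y))\}^{1/6}. \tag{2}$$
At densities with $r_n^*(f)=o(n^{-\gamma})$, our expansions say only that the risks are $o(n^{-\gamma})$.

Section 2 defines the estimators. Section 3 bounds the change of $J$ under a small shift of its argument, and Section 4 treats random shifts. Section 5 derives the risks of the estimators. Section 6 contains the lower bounds.

## 2 Perturbed Quantiles and Score Estimators

Let $Z$ be a random variable with $|Z|\le1$, $EZ=0$ and $EZ^2=\kappa_2>0$, and let $K_1$ be the cdf of $-Z$. For $h>0$ the perturbed sample quantile is
$$\hat Q_{p,h}=\inf\{x:\hat H_h(x)\ge p\},\qquad \hat H_h(x)=\frac1n\sum_{i=1}^nK_1\Big(\frac{x-Y_i}{h}\Big).$$
It is an M-estimator, since it minimizes a primitive of $\hat H_h-p$. We set $\hat Q_{p,0}=Y_{(\lceil np\rceil)}$. Because $|Z|\le1$,
$$|\hat Q_{p,h}-\hat Q_{p,0}|\le h. \tag{3}$$

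Fix a design $0\le d_1<\dots<d_m$ with $m>3$, and fit $\beta_0+\beta_1x^2+\beta_2x^3$ to the points $(d_ih,\hat Q_{p,d_ih})$ by least squares. Kozek's estimator is $\hat J_n(p)=2\hat\beta_1/\kappa_2$. We have $\hat\beta_1=h^{-2}\sum_iw_i\hat Q_{p,d_ih}$, where the $w_i$ depend only on the design. The fit reproduces $1$ and $x^2$, so $\sum w_i=0$ and $\sum w_id_i^2=1$. Hence
$$\hat J_n=\sum_{i:\,d_i>0}w_id_i^2\,\hat J_{n,d_ih},\qquad \hat J_{n,h}(p)=\frac{2(\hat Q_{p,h}-\hat Q_{p,0})}{\kappa_2h^2}. \tag{4}$$
We let $h=h_n$ satisfy
$$n^{1/6}h\to0,\qquad n^{5/18}h\to\infty, \tag{5}$$
for example $h=n^{-1/5}$.

The smoothed estimator is the Bernstein–Kantorovich polynomial $\tilde J_n=\mathcal K_n\hat J_n$, where
$$\mathcal K_nj(p)=\sum_{i=1}^nb_i(p)\;n\!\int_{(i-1)/n}^{i/n}j(u)\,du,\qquad b_i(p)=\binom{n-1}{i-1}p^{i-1}(1-p)^{n-i}.$$
Smoothing of this kind is familiar for quantile functions, cf. Harrell and Davis (1982) and Cheng (1995). Since $\sum_ib_i=1$ and $\int b_i=1/n$, Jensen's inequality shows that $\mathcal K_n$ is a contraction of $L^2(0,1)$.

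Functions on $(0,1)$ are extended by zero to $\mathbb R$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and put
$$\omega_j(\delta)=\sup_{|x|\le\delta}\|j(\cdot+x)-j\| .$$
Positive constants $c$ and $C$ do not depend on $n$ or $h$. They are uniform over $\mathcal F$ unless $f$ is said to be fixed. For $f\in\mathcal F$, all derivatives up to order $\ell$ vanish at $0$ and are therefore bounded by $L$. In particular $\mathcal F(s,L)\subset\mathcal F(7/2,L)$ when $s\ge7/2$.

## 3 The Score Function under Small Shifts

Let $f\in\mathcal F$. For $y$ with $f(y)>0$, let $\rho=\rho(y)$ be the unique positive solution of
$$\rho^2\max_{|x-y|\le\rho}|f''(x)|=f(y).$$
Define the local curvature and the local mass by
$$a(y)=f(y)/\rho^2\le L,\qquad \mu(y)=f(y)\rho=a(y)\rho^3 .$$
As in Glaeser (1963), Taylor's formula and $f(y\pm\rho)\ge0$ give $|f'(y)|\le3f(y)/(2\rho)$. It follows that
$$|S(y)|\le\frac{3}{2\rho},\qquad f(x)\le3f(y)\quad\text{for }|x-y|\le\rho, \tag{6}$$
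and
$$\tfrac12f(y)\le f(x)\le\tfrac32f(y),\qquad |S'(x)|\le\frac C{\rho^2}\quad\text{for }|x-y|\le\rho/4. \tag{7}$$
In particular $\|J\|^2\le9L/4$. Integrals involving $a$ are taken over $\{f>0\}$.

**Lemma 3.1** *For $\nu\in\{2/3,2\}$ and every $\varepsilon>0$,*
$$\int a(y)\min\{1,\varepsilon/\mu(y)\}^{\nu}\,dy\le C\varepsilon^{2\gamma}. \tag{8}$$
*If $s\ge7/2$, the part of the integral over $\{a<\lambda_0\}$ is at most $\eta_f(\lambda_0)\varepsilon^{1/3}$, where $\eta_f(\lambda_0)\to0$ as $\lambda_0\to0$ for fixed $f$.*

**Proof of Lemma 3.1.** We may assume that $\sigma=s-2\le3/2$. Put $g=f''$ and let $\lambda$ run over the integer powers of 2. Let $N_\lambda$ be the number of components of $\{|g|>\lambda/2\}$ that contain a point with $|g|\ge\lambda$. We claim that
$$N_\lambda\le C\lambda^{-1/\sigma},\qquad\text{and}\qquad\sum_\lambda\lambda^{1/\sigma}N_\lambda\le C\quad\text{if }\sigma>1. \tag{9}$$

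If $\sigma\le1$, each counted component lies in $[0,1]$ and has length at least $(\lambda/2L)^{1/\sigma}$, which gives the claim.

For $\sigma>1$ the claim is a case of the bounded variation of roots of smooth functions, cf. Colombini et al. (1983) and Ghisi and Gobbino (2013). We give the short argument. On a component $I$ of $\{g'\ne0\}$ the function $g$ is monotone, and $g'$ vanishes at the endpoints. Hence the interval $g(I)$ has length at most $L|I|^\sigma$, and
$$\int_I|g|^{1/\sigma-1}|g'|=\int_{g(I)}|x|^{1/\sigma-1}dx\le C|I| .$$
Summing over $I$ gives $\int_{\{g\neq0\}}|g|^{1/\sigma-1}|g'|\le C$. Each counted component contributes at least $c\lambda^{1/\sigma}$ to the part of this integral over $\{\lambda/2<|g|<\lambda\}$. These sets are disjoint, so (9) follows.

Now let $E_\lambda=\{y:\lambda\le a(y)<2\lambda,\ \mu(y)\le\varepsilon\}$ and $r=(\varepsilon/\lambda)^{1/3}$. If $y\in E_\lambda$, then $\rho(y)\le r$. By the definition of $\rho$ and (6), there is an $x$ with
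$$|x-y|\le r,\qquad |g(x)|\ge\lambda,\qquad f(x)\le6\lambda r^2 .$$
On a counted component $f$ is convex or concave, so the set $\{f\le6\lambda r^2\}$ meets it in at most two intervals. If one of them has length $d$, the second difference of $f$ with step $d/2$ gives $\lambda d^2/8\le12\lambda r^2$, so $d\le10r$. Therefore $|E_\lambda|\le\min\{1,24rN_\lambda\}$, and
$$T(\varepsilon):=\int_{\{\mu\le\varepsilon\}}a\le\sum_\lambda\min\{2\lambda,\ 48\,\varepsilon^{1/3}\lambda^{2/3}N_\lambda\}.$$

For $\sigma=3/2$ the sum is at most $C\varepsilon^{1/3}$ by (9). For $\sigma<3/2$, split it at $\lambda_*=\varepsilon^{\sigma/(\sigma+3)}=\varepsilon^{2\gamma}$. By (9), both parts are bounded by geometric series with sum at most $C\lambda_*$. Thus $T(\varepsilon)\le C\varepsilon^{2\gamma}$ in both cases.

The integral in (8) is at most $T(\varepsilon)+\sum_{i\ge0}2^{-i\nu}T(2^{i+1}\varepsilon)$, and $\nu>2\gamma$. This proves (8). Restricting the argument to $\{a<\lambda_0\}$ gives the last assertion, with $\eta_f(\lambda_0)=C\sum_{\lambda<\lambda_0}\lambda^{2/3}N_\lambda$. □

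**Theorem 3.1** *For all $f\in\mathcal F$ and $\delta>0$ we have $\omega_J(\delta)\le C\delta^\gamma$.*

**Proof of Theorem 3.1.** We have $f(Q(u))>0$ for almost every $u\in(0,1)$, and we disregard the other levels. Put
$$G_\varepsilon(u)=\frac{\min\{1,\varepsilon/\mu(Q(u))\}}{\rho(Q(u))},\qquad 0<u<1 .$$
We claim that
$$|J(u)-J(v)|\le C\{G_\varepsilon(u)+G_\varepsilon(v)\},\qquad\varepsilon=|u-v|. \tag{10}$$

Suppose that $u\in(0,1)$, $y=Q(u)$ and $\varepsilon<\mu(y)/8$. By (7), $v\in(0,1)$ and $|Q(v)-y|\le2\varepsilon/f(y)\le\rho/4$. Hence $|J(u)-J(v)|\le C\varepsilon/(f(y)\rho^2)=CG_\varepsilon(u)$. The same applies with $u$ and $v$ exchanged. In the remaining case, (6) gives $|J|\le12G_\varepsilon$ at both points. This proves (10).

Finally, $\|G_\varepsilon\|^2$ is the integral in (8) with $\nu=2$. □

## 4 Random Shifts of the Level

The rank of an observation determines its level $F(Y_i)$ only up to a random error of order $n^{-1/2}$. We show that the effect of such an error on $J$ is governed by its limiting conditional law.

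**Lemma 4.1** *Let $U,V,V'$ have densities bounded by $B$. Suppose that for some $\varepsilon,\tau>0$, almost surely,*
$$E\{(V-V')^2\mid U\}\le\varepsilon^2,\qquad E\{(V-U)^4+(V'-U)^4\mid U\}\le\tau^4 .$$
*Then $E\{j(V)-j(V')\}^2\le16B\,\omega_j(\sqrt{\varepsilon\tau})^2$ for every $j\in L^2(\mathbb R)$.*

**Proof of Lemma 4.1.** Put $\delta=\sqrt{\varepsilon\tau}$, $\omega=\omega_j(\delta)$ and $j_\delta(x)=\delta^{-1}\int_x^{x+\delta}j$. Then $\|j-j_\delta\|\le\omega$ and $\|j_\delta'\|\le\omega/\delta$. With $R=\max\{|V-U|,|V'-U|\}$,
$$\{j_\delta(V)-j_\delta(V')\}^2\le|V-V'|\int j_\delta'(x)^2\,1\{|x-U|\le R\}\,dx .$$
By the Cauchy–Schwarz and Markov inequalities,
$$E\big[|V-V'|\,1\{R\ge|x-u|\}\mid U=u\big]\le\varepsilon\min\{1,\tau^2/(x-u)^2\}.$$
The integral of this bound against the density of $U$ is at most $4B\varepsilon\tau$. Hence $E\{j_\delta(V)-j_\delta(V')\}^2\le4B\omega^2$. Each of $(j-j_\delta)(V)$ and $(j-j_\delta)(V')$ has second moment at most $B\omega^2$, and the triangle inequality completes the proof. □

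Let $t\in\{1,2\}$. We call a sequence of pairs $(U,V_n)$ a *shift of size $t$* if:

1. $U$ is uniform on $(0,1)$, and the $V_n$ have uniformly bounded densities;
2. $E\{(V_n-U)^4\mid U=p\}\le Cn^{-2}$ for all $p\in(0,1)$;
3. whenever $p_n\to p\in[0,1]$, the law of $\sqrt n(V_n-U)$ given $U=p_n$ tends weakly to $N(0,tp(1-p))$.

Under condition 2, condition 3 is equivalent to the following: the quadratic Wasserstein distance between the conditional law given $U=p$ and $N(0,tp(1-p))$ tends to zero uniformly in $p$.

Our reference shift comes from the Jacobi diffusion on $[0,1]$, cf. Karlin and Taylor (1981):
$$dX_\tau=(\tfrac12-X_\tau)\,d\tau+\sqrt{X_\tau(1-X_\tau)}\,dW_\tau ,$$
where $W$ is a Brownian motion. Its generator is $\frac12\partial_x\,x(1-x)\,\partial_x$. The orthonormal Legendre polynomials $P_k$ are eigenfunctions, with eigenvalues $-k(k+1)/2$, and the uniform law is stationary. For uniform $X_0$ and $j\in L^2(0,1)$ we thus have
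$$\Omega_j(\tau):=E\{j(X_\tau)-j(X_0)\}^2=2\sum_{k\ge1}\big(1-e^{-k(k+1)\tau/2}\big)\langle j,P_k\rangle^2 .$$
The map $j\mapsto\Omega_j(\tau)^{1/2}$ is a seminorm. By (1),
$$r_n(f)=\Omega_J(1/n),\qquad r_n^*(f)=\tfrac12\Omega_J(2/n).$$

The coefficients of the diffusion are bounded. For $X_0=p$ and $\tau\le2$, the Burkholder inequality gives $E(X_\tau-p)^4\le C\tau^2$. The Itô isometry then gives
$$E\{X_\tau-p-\sqrt{p(1-p)}\,W_\tau\}^2\le C\tau^{3/2}.$$
So $(X_0,X_{t/n})$ is a shift of size $t$. Lemma 4.1 with $V'=U$ yields
$$\Omega_j(t/n)\le16\,\omega_j(Cn^{-1/2})^2. \tag{11}$$

**Theorem 4.1** *Fix $C_1>0$ and a shift $(U,V_n)$ of size $t$. Uniformly over all $j\in L^2(0,1)$ with $\omega_j(\delta)\le C_1\delta^\gamma$ for every $\delta>0$,*
$$\Omega_j(t/n)=O(n^{-\gamma}),\qquad E\{j(V_n)-j(U)\}^2=\Omega_j(t/n)+o(n^{-\gamma}).$$
*In particular, this holds uniformly for $j=J_f$, $f\in\mathcal F$.*

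**Proof of Theorem 4.1.** The first assertion follows from (11). For the second, take $X_0=U$ and couple $V_n$ with $X_{t/n}$ through their conditional quantile functions given $U$. Lemma 4.1 applies with $\varepsilon=o(n^{-1/2})$ and $\tau=Cn^{-1/2}$. It gives $E\{j(V_n)-j(X_{t/n})\}^2=o(n^{-\gamma})$, and the triangle inequality yields the claim. The last statement follows from Theorem 3.1. □

**Theorem 4.2** *Let $s\ge7/2$ and fix $f\in\mathcal F$. Then $A(f)$ in (2) is finite, and*
$$n^{1/6}r_n^*(f)\to A(f),\qquad n^{1/6}r_n(f)\to2^{5/6}A(f).$$

**Proof of Theorem 4.2.** Fix $\lambda_0>0$. The zeros of $f$ with $f''\ge\lambda_0$ are isolated and form a compact set, so there are finitely many. Call them $y_i$. Their levels $p_i=F(y_i)$ are distinct points of $(0,1)$. Put $g_0(x)=\operatorname{sgn}(x)|x|^{-1/3}$ and
$$J^{\rm s}(p)=-2\sum_i\{f''(y_i)/6\}^{1/3}(\chi g_0)(p-p_i),\qquad J^{\rm r}=J-J^{\rm s}.$$
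Here $\chi$ is a smooth cutoff equal to 1 near $0$, chosen so that the summands have disjoint supports in $(0,1)$.

We first show that
$$\limsup_{x\to0}|x|^{-1/3}\|J^{\rm r}(\cdot+x)-J^{\rm r}\|^2\le C\eta_f(\lambda_0), \tag{12}$$
with $C$ independent of $\lambda_0$. As $z\to0$,
$$f'(y_i+z)\sim f''(y_i)z,\quad f(y_i+z)\sim f''(y_i)z^2/2,\quad F(y_i+z)-p_i\sim f''(y_i)z^3/6 .$$
Since $J'=\{(f'^2-ff'')/f^3\}\circ Q$, it follows that, as $p\to p_i$,
$$J^{\rm r}(p)=o(|p-p_i|^{-1/3}),\qquad (J^{\rm r})'(p)=o(|p-p_i|^{-4/3}).$$
Fix a small $\delta>0$. Use the first estimate for $|p-p_i|\le2|x|$ and the second for $2|x|<|p-p_i|\le\delta$. These levels contribute $o(|x|^{1/3})$ to the squared norm in (12).

On the other levels $J^{\rm s}$ contributes $O(x^2)$. By (10), $J$ contributes at most $C\int_DG_{|x|}^2$ for small $x$, where $D$ is the set of levels at distance at least $\delta/2$ from every $p_i$.

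On $\{y:F(y)\in D,\ a(y)\ge\lambda_0\}$ the mass $\mu$ is bounded away from zero. Otherwise $\rho\to0$ along a convergent sequence in this set. Its limit would have $f=0$ and $f''\ge\lambda_0$, and would be one of the $y_i$, which is impossible. This set therefore contributes $O(x^2)$. By Lemma 3.1, the set $\{a<\lambda_0\}$ contributes at most $C\eta_f(\lambda_0)|x|^{1/3}$. This proves (12), and (11) gives
$$\limsup_n n^{1/6}\,\Omega_{J^{\rm r}}(t/n)\le C\eta_f(\lambda_0). \tag{13}$$

The same splitting shows that $\omega_{J^{\rm s}}(x)=O(x^{1/6})$. By Theorem 4.1 we may evaluate $\Omega_{J^{\rm s}}(t/n)$ with any shift of size $t$. Let $\zeta$ be standard normal and independent of $U$, and take
$$V_n=U+\sqrt{t/n}\;\sigma_n(U)\,\zeta\,1\{|\zeta|\le\log n\}.$$
Here $\sigma_n(p)\to\sqrt{p(1-p)}$ uniformly, $\sigma_n$ has Lipschitz constant at most $n^{1/4}$, and $\sigma_n=\sqrt{p_i(1-p_i)}$ within distance $n^{-1/4}$ of $p_i$. For large $n$ and given $\zeta$, the map $U\mapsto V_n$ has slope at least $1/2$. So this is a shift of size $t$.

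Levels farther than $n^{-1/4}$ from the singularities contribute
$$O\Big(n^{-1}\int_{n^{-1/4}}^\infty x^{-8/3}dx\Big)=o(n^{-1/6}),$$
both for $J^{\rm s}$ and for $g_0$. Near $p_i$ the displacement does not depend on $U$. The truncation of $\zeta$ is negligible, since $\|g_0(\cdot+x)-g_0\|^2$ is proportional to $|x|^{1/3}$.

The Fourier transform of $g_0$ has squared modulus $3\Gamma(2/3)^2|\xi|^{-4/3}$. By Plancherel's formula,
$$E\|g_0(\cdot+v\zeta)-g_0\|^2=\frac{6\Gamma(2/3)^2}{\pi}\int_0^\infty\frac{1-e^{-v^2\xi^2/2}}{\xi^{4/3}}\,d\xi=\frac{18\,\Gamma(2/3)^2\Gamma(5/6)}{\pi}\Big(\frac{v^2}2\Big)^{1/6}.$$
Take $v^2=tp_i(1-p_i)/n$, multiply by $4\{f''(y_i)/6\}^{2/3}$, and sum over $i$. We obtain
$$n^{1/6}\,\Omega_{J^{\rm s}}(t/n)\to2(t/2)^{1/6}A_{\lambda_0},$$
where $A_{\lambda_0}$ is (2) with the sum restricted to the $y_i$.

By Theorem 4.1, (13) and the seminorm property, $A_{\lambda_0}$ stays bounded as $\lambda_0\to0$. Hence $A(f)<\infty$, and letting $\lambda_0\to0$ gives $n^{1/6}\Omega_J(t/n)\to2(t/2)^{1/6}A(f)$. □

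## 5 Risk of Combined Perturbed Quantiles

Put $U_i=F(Y_i)$. A statistician who knew $S$ could use
$$J_n^\circ(p)=S(Y_{(\lceil np\rceil)})=J(U_{(\lceil np\rceil)}).$$
The next lemma shows that Kozek's estimator is close to $J_n^\circ$.

**Lemma 5.1** *For $f\in\mathcal F$, $n\ge2$ and $h>0$,*
$$E\|\hat J_n-J_n^\circ\|^2\le C\Big(h^{6\gamma}+\frac1{nh^3}\Big).$$
*Under (5) this bound is $o(n^{-\gamma})$.*

**Proof of Lemma 5.1.** By (4) it suffices to treat $\hat J_{n,h}$. Let $R_1$ be the rank of $Y_1$, let $\xi$ be an independent uniform variable on $(0,1)$, and put $\hat U=(R_1-1+\xi)/n$. Then $\hat U$ is uniform and independent of the order statistics, and $\hat Q_{\hat U,0}=Y_1$. Thus
$$E\|\hat J_{n,h}-J_n^\circ\|^2=E\{\hat J_{n,h}(\hat U)-S(Y_1)\}^2 .$$
We claim that, for $f(y)>0$,
$$E\big[\{\hat J_{n,h}(\hat U)-S(y)\}^2\mid Y_1=y\big]\le\frac C{\rho^2}\min\Big\{1,\frac h\rho\Big\}^2+\frac C{nh^3f(y)}. \tag{14}$$

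If $h>\rho/8$, this follows from (3) and (6). Assume that $h\le\rho/8$ and condition on $Y_1=y$. Put $\hat D=\hat Q_{\hat U,h}-y\in[-h,h]$. For $|x|\le h$ we have $\hat D\le x$ if and only if $\Psi(x)\ge0$, where
$$\Psi(x)=\sum_{i=2}^n\Big[K_1\Big(\frac{y+x-Y_i}h\Big)-1\{Y_i<y\}\Big]+K_1(x/h)-\xi .$$
The summands are independent, are bounded by 1 in absolute value, and vanish unless $|Y_i-y|\le2h$. Their mean is
$$\Psi_0(x)=EF(y+x+hZ)-F(y).$$
By (7), $\Psi_0'\ge f(y)/2$ on $[-h,h]$. Also $\Psi_0(-h)\le0\le\Psi_0(h)$, so $\Psi_0$ has a unique root $D$ in $[-h,h]$.

Let $N=nhf(y)$. If $N>1$, then (7) and the fourth moment bound for independent sums give
$$E\{\Psi(x)-(n-1)\Psi_0(x)\}^4\le CN^2 .$$
Apply Markov's inequality at those points $x=D\pm z$ that lie in $[-h,h]$. It gives
$$P(|\hat D-D|>z)\le\frac{CN^2}{(nf(y)z)^4}=\frac{C(h^2/N)^2}{z^4},$$
and hence
$$E(\hat D-D)^2\le Ch^2/N. \tag{15}$$
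For $N\le1$, (15) holds because $|\hat D-D|\le2h$.

Taylor's formula applied to $\Psi_0(D)=0$ yields
$$D=\tfrac12S(y)(D^2+\kappa_2h^2)+O(h^3/\rho^2).$$
Using $|D|\le h$ and (6), we first get $|D|\le Ch^2/\rho$. Substituting this back gives
$$\Big|\frac{2D}{\kappa_2h^2}-S(y)\Big|\le\frac{Ch}{\rho^2}.$$
Together with (15) this proves (14).

Since $\mu\le L\rho^3$, we have $\min\{1,h/\rho\}^2\le\min\{1,Lh^3/\mu\}^{2/3}$. Integrate (14) against $f$ over $[0,1]$ and apply (8) with $\nu=2/3$. □

**Theorem 5.1** *Let $s>2$ and assume (5). Then, uniformly over $f\in\mathcal F$,*
$$R_n(\hat J_n,f)=r_n(f)+o(n^{-\gamma}),\qquad R_n(\tilde J_n,f)=r_n^*(f)+o(n^{-\gamma}),$$
*and both risks are $O(n^{-\gamma})$.*

**Proof of Theorem 5.1.** By Lemma 5.1 and the contraction property of $\mathcal K_n$, it suffices to prove the assertions for $J_n^\circ$ and $\mathcal K_nJ_n^\circ$.

We have $E\|J_n^\circ-J\|^2=E\{J(U_1)-J(\hat U)\}^2$. Given $U_1=p$, the variable $R_1-1$ is binomial $(n-1,p)$. So $(U_1,\hat U)$ is a shift of size 1, and Theorem 4.1 gives the first expansion.

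For the second, let $P$ be uniform on $(0,1)$. Given $P$, let $I$ and $I'$ be independent indices with probabilities $b_i(P)$. Take all three independent of the sample. Then
$$\begin{aligned}E\|\mathcal K_nJ_n^\circ-J\|^2&=E\big[\{J(U_{(I)})-J(P)\}\{J(U_{(I')})-J(P)\}\big]\\&=E\{J(U_{(I)})-J(P)\}^2-\tfrac12E\{J(U_{(I)})-J(U_{(I')})\}^2.\end{aligned} \tag{16}$$
We show that $(U_{(I)},P)$ and $(U_{(I)},U_{(I')})$ are shifts of size 2. All the marginals are uniform.

The index $I$ is uniform on $\{1,\dots,n\}$ and independent of the order statistics. We may therefore realize it as $R_1$, so that $U_{(I)}=U_1$. We then draw $P$ from the beta $(I,n+1-I)$ law, and $I'-1$ from the binomial $(n-1,P)$ law. Given $U_1=p_n\to p$, the three successive increments
$$\sqrt n\,(I/n-U_1),\qquad\sqrt n\,(P-I/n),\qquad\sqrt n\,(I'/n-P)$$
have uniformly bounded fourth moments. By the binomial and beta central limit theorems, they converge jointly to independent $N(0,p(1-p))$ variables. For $p\in\{0,1\}$ their second moments tend to zero. The sum of the first two is $\sqrt n(P-U_1)$, which settles the first pair.

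Let $\alpha_n$ be the empirical process of $U_1,\dots,U_n$. Then
$$\sqrt n\,(U_{(I')}-U_1)=(I'-I)/\sqrt n+\alpha_n(U_1)-\alpha_n(U_{(I')}).$$
The first term on the right is the sum of the last two increments. Conditioning on $U_1$ changes $\alpha_n$ by only $O(n^{-1/2})$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|\alpha_n|$ has bounded conditional fourth moment. This gives condition 2, and in particular $U_{(I')}-U_1\to0$ in probability. By the asymptotic equicontinuity of $\alpha_n$, the difference $\alpha_n(U_1)-\alpha_n(U_{(I')})$ tends to zero in probability. This gives condition 3.

By Theorem 4.1, (16) equals $\Omega_J(2/n)-\frac12\Omega_J(2/n)+o(n^{-\gamma})=r_n^*(f)+o(n^{-\gamma})$. □

The upper restriction in (5) has the right order when $s\ge7/2$. By (3), $|\hat J_n|\le C/h$. If $f$ has a zero with $f''>0$, then $|J|\ge2C/h$ on a set of levels of measure at least $ch^3$, for $h\le1$. Hence $R_n(\hat J_n,f)\ge ch$. At such a density, windows much wider than $n^{-1/6}$ miss the rate $n^{-1/6}$, and fixed windows are inconsistent.

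## 6 Asymptotic Minimax Theory

In this section infima are taken over all estimators.

**Theorem 6.1** *For every $s>2$ there is an $L_0(s)$ such that, for $L\ge L_0(s)$ and all large $n$,*
$$c\,n^{-\gamma}\le\inf_{\hat J}\sup_{f\in\mathcal F(s,L)}R_n(\hat J,f)\le C\,n^{-\gamma}.$$
*Under (5), both $\hat J_n$ and $\tilde J_n$ attain this order.*

**Proof of Theorem 6.1.** The upper bound is contained in Theorem 5.1.

Let $\varphi\in C^\infty(\mathbb R)$ be a density that is positive exactly on $(0,1)$, symmetric about $1/2$, and nondecreasing to the left of $1/2$. Put $\varphi_1(y)=3\varphi(3y)$ and $\varphi_2(y)=\varphi_1(y-2/3)$. Let $w\ge0$ be smooth and supported in $[1/3,2/3]$, with $q=(1-\int w)/2\ge1/4$. Define
$$f_\theta=(q+\theta)\varphi_1+w+(q-\theta)\varphi_2,\qquad0\le\theta\le n^{-1/2},$$
and write $J_\theta$ for its score function. We have
$$J_\theta(p+\theta)=J_0(p),\qquad q<p<1-q. \tag{17}$$

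Since $\chi^2(f_\theta,f_0)\le8\theta^2$, the Kullback–Leibler divergence between the two sample laws $\mathsf P_\theta$ and $\mathsf P_0$ is at most 8. Le Cam's two-point argument, cf. Tsybakov (2009, Chapter 2), gives
$$\max\{R_n(\hat J,f_0),R_n(\hat J,f_\theta)\}\ge\tfrac14\|J_\theta-J_0\|^2\int\min(d\mathsf P_0,d\mathsf P_\theta)\ge\tfrac18e^{-8}\|J_\theta-J_0\|^2 .$$

For $s\ge7/2$, take a fixed $w$ equal to $(y-1/2)^2$ near $1/2$, and let $\theta=n^{-1/2}$. Let $p_1$ be the level of $1/2$ under $f_0$. For large $n$ and $p\in(p_1,p_1+\theta)$ we have $J_0(p)=-2\{3(p-p_1)\}^{-1/3}$, whereas $J_\theta(p)>0$ by (17). Hence
$$\|J_\theta-J_0\|^2\ge c\theta^{1/3}=cn^{-1/6}.$$

For $s<7/2$, put $\delta=n^{-1/(2s+2)}$ and $N=\lfloor1/(3\delta)\rfloor$, and take
$$w(y)=\delta^s\sum_{i=0}^{N-1}\varphi\Big(\frac{y-1/3}{\delta}-i\Big),\qquad\theta=\tfrac12n^{-1/2}.$$
Each bump has mass $\delta^{s+1}=2\theta$. The score is nonpositive on its left half and nonnegative on its right half. By (17), $J_0J_\theta\le0$ on the levels occupied under $f_0$ by the last $N-1$ bumps. Therefore
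$$\|J_\theta-J_0\|^2\ge(N-1)\,\delta^{s-1}\int\frac{\varphi'^2}{\varphi}\ge c\,\delta^{s-2}=cn^{-\gamma}.$$

In both cases the Hölder constants of $f_0$ and $f_\theta$ are bounded in terms of $s$ alone. □

The lower bound remains true if $f$ is required to be positive on $(0,1)$. Indeed, replace $f_\theta$ by $(1-\eta)f_\theta+\eta\varphi$. The bound on $\chi^2$ is preserved, the score functions converge almost everywhere as $\eta\to0$, and Fatou's lemma applies.

Theorem 6.1 has a consequence for rank tests whose scores are learned from a separate sample of size $n$. The Pitman efficiency of the two-sample linear rank test with scores $j$, relative to the best test for a shift, is $e(j,f)=\operatorname{corr}^2\{j(U),J_f(U)\}$ for uniform $U$, cf. Hájek and Šidák (1967). We set $e=0$ for constant $j$.

**Corollary 6.1** *For $s>2$ and $L\ge L_0(s)$, the quantity $\inf_{\hat J}\sup_{f\in\mathcal F}E_f\{1-e(\hat J,f)\}$ is of exact order $n^{-\gamma}$.*

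**Proof of Corollary 6.1.** The squared distance from $J$ to the span of $1$ and $j$ is $\{1-e(j,f)\}\|J\|^2$. Also $\|J\|^2\ge1/\operatorname{Var}Y_1\ge4$. Hence $1-e(j,f)\le\|j-J\|^2/4$, which gives the upper bound.

The number $\sqrt{1-e}$ is the sine of the angle between two lines, and this is a metric. For the two densities above, $\|J_\theta\|=\|J_0\|\le C$. Both scores are nonpositive on $(0,q/2)$, so $\|J_\theta+J_0\|\ge c$. The sine of the angle between them is therefore
$$\frac{\|J_\theta-J_0\|\,\|J_\theta+J_0\|}{2\|J_0\|^2}\ge cn^{-\gamma/2},$$
and the two-point argument applies again. □

We turn to the exact local bound. Let $\mathcal N(f,\delta)$ be the set of probability densities $fe^u$, where $u$ is a polynomial whose derivatives of orders $0,\dots,\ell+1$ are bounded by $\delta$ on $[0,1]$. For $f\in\mathcal F(s,L)$ and $\delta\le1$, this set is contained in $\mathcal F(s,L+C\delta)$.

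**Theorem 6.2** *Let $s>2$, $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. Then, uniformly over $f\in\mathcal F$,*
$$\inf_{\hat J}\ \sup_{\bar f\in\mathcal N(f,\delta_n)}R_n(\hat J,\bar f)=r_n^*(f)+o(n^{-\gamma}). \tag{18}$$
*Under (5), the supremum for $\hat J=\tilde J_n$ has the same expansion.*

**Proof of Theorem 6.2.** For $\bar f=fe^u\in\mathcal N(f,\delta)$ put $\psi(p)=\int_0^pe^{u(Q(v))}dv$. This is an increasing bijection of $[0,1]$ with slope between $e^{-\delta}$ and $e^\delta$. The cdf of $\bar f$ is $\psi\circ F$, so
$$J_{\bar f}=J_f\circ\psi^{-1}-u'\circ Q\circ\psi^{-1}. \tag{19}$$

*Upper bound.* By Theorem 5.1 for $\mathcal F(s,L+1)$, it suffices to show that $r_n^*(\bar f)=r_n^*(f)+o(n^{-\gamma})$ along arbitrary sequences $f\in\mathcal F$ and $\bar f\in\mathcal N(f,\delta_n)$.

The last term in (19) has total variation at most $3\delta_n$, so its modulus satisfies $\omega(x)^2\le Cx$. By (11) it is negligible. It remains to consider
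$$\Omega_{J_f\circ\psi^{-1}}(2/n)=E\{J_f(\psi^{-1}(X_{2/n}))-J_f(\psi^{-1}(X_0))\}^2 .$$
Starting the diffusion at $X_0=\psi(U)$, with $U$ uniform, changes this expectation by a factor $1+O(\delta_n)$. The variable $V_n=\psi^{-1}(X_{2/n})$ then has density at most $e^{2\delta_n}$, and
$$V_n-U=(1+O(\delta_n))(X_{2/n}-X_0).$$
So $(U,V_n)$ is a shift of size 2, and Theorem 4.1 applies.

*Lower bound.* Suppose that along a subsequence there are $f_n\in\mathcal F$ for which the left side of (18) is at most $r_n^*(f_n)-\eta n^{-\gamma}$, with $\eta>0$. By the Arzelà–Ascoli theorem we may assume that $f_n$ converges uniformly to a density $f_\infty$.

Fix $k$ and $M$. Let $\mathbf t_n(y)$ be the vector $(y,\dots,y^k)^T$ centred under $f_n$. Its covariance matrix tends to a positive definite matrix $\Sigma$. For $\theta\in[-M,M]^k$ define the density
$$f_{n,\theta}=f_n\exp\{n^{-1/2}\theta^T\mathbf t_n-\Lambda_n(\theta)\}.$$
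The normalizing constant satisfies $n\Lambda_n(\theta)\to\frac12\theta^T\Sigma\theta$ uniformly on the cube. For large $n$ these densities lie in $\mathcal N(f_n,\min\{\delta_n,n^{-1/4}\})$. Write $J_\theta$ and $\psi_\theta$ for the corresponding score functions and bijections.

Give $\theta$ the uniform prior on the cube. Let $\theta'$ be a draw from the posterior, independent of $\theta$ given the sample. The minimax risk is at least the Bayes risk, which equals
$$\tfrac12E\|J_\theta-J_{\theta'}\|^2. \tag{20}$$

Put $\Delta_n=n^{-1/2}\sum_i\mathbf t_n(Y_i)$. The log-likelihood ratio is $\theta^T\Delta_n-n\Lambda_n(\theta)$. Hence the posterior is within total variation distance $o(1)$ of $N(\Sigma^{-1}\Delta_n,\Sigma^{-1})$ conditioned on the cube. Given $\theta$, the central limit theorem shows that $\Sigma^{-1}\Delta_n$ tends in law to $N(\theta,\Sigma^{-1})$. Consequently $(\theta,\theta')$ tends in law to the pair $(\vartheta,\vartheta')$ obtained in the same way from one observation $\mathbf X\sim N(\vartheta,\Sigma^{-1})$.

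Let $U$ be an independent uniform variable, and put $V_n=\psi_{\theta'}^{-1}(\psi_\theta(U))$. For large $n$ its density is at most $e^2$. Uniformly in $p$ and $\theta$,
$$\psi_\theta(p)=p+n^{-1/2}\theta^T\mathbf g_n(p)+O(n^{-1}),\qquad\mathbf g_n(p)=\int_0^p\mathbf t_n(Q_{f_n}(v))\,dv .$$
The functions $\mathbf g_n$ are uniformly Lipschitz. They converge uniformly to the function $\mathbf g$ defined in the same way from $f_\infty$. It follows that, uniformly,
$$\sqrt n\,(V_n-U)=(\theta-\theta')^T\mathbf g(U)+o(1).$$
Thus, as $n\to\infty$, the law of $\sqrt n(V_n-U)$ given $U=p$ tends to that of $(\vartheta-\vartheta')^T\mathbf g(p)$. Since the cube is bounded, the convergence holds in the Wasserstein distance of order 4, uniformly in $p$.

We next let $M$ and $k$ grow. The number $v_k(p)=\mathbf g(p)^T\Sigma^{-1}\mathbf g(p)$ is the squared norm in $L^2(f_\infty)$ of the projection of $1\{y\le Q_{f_\infty}(p)\}-p$ on the polynomials of degree at most $k$. Polynomials are dense, so $v_k(p)$ increases to $p(1-p)$. By Dini's theorem the convergence is uniform.

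Each of $\vartheta-\mathbf X$ and $\vartheta'-\mathbf X$ has the law $N(0,\Sigma^{-1})$. Therefore, for all $k$ and $M$,
$$E\{(\vartheta-\vartheta')^T\mathbf g(p)\}^4\le48\,v_k(p)^2\le3 .$$
As $M\to\infty$, the distance from $\mathbf X$ to the complement of the cube tends to infinity in probability. The conditioning on the cube then disappears in the limit, and $\vartheta-\vartheta'$ tends to $N(0,2\Sigma^{-1})$ in the quadratic Wasserstein distance.

By a diagonal argument we can choose $k=k_n$ and $M=M_n$ so that $(U,V_n)$ is a shift of size 2, while all the $f_{n,\theta}$ still lie in $\mathcal N(f_n,\min\{\delta_n,n^{-1/4}\})$.

By (19), $J_\theta=J_{f_n}\circ\psi_\theta^{-1}+O(n^{-1/4})$ uniformly. The substitution $p=\psi_\theta(v)$ and Theorem 4.1 give
$$E\|J_{f_n}\circ\psi_\theta^{-1}-J_{f_n}\circ\psi_{\theta'}^{-1}\|^2=(1+o(1))\,E\{J_{f_n}(U)-J_{f_n}(V_n)\}^2=2r_n^*(f_n)+o(n^{-\gamma}).$$
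Since $n^{-1/4}=o(n^{-\gamma/2})$, the Bayes risk (20) is $r_n^*(f_n)+o(n^{-\gamma})$. This contradicts the choice of $f_n$. □

Theorems 4.2, 5.1 and 6.2, together with $r_n\le2r_n^*$, answer the question in the title.

**Corollary 6.2** *Assume (5), and let $\mathcal R_n(f)$ be the local minimax risk on the left side of (18), with $\delta_n$ as in Theorem 6.2. For every $s>2$, uniformly over $f\in\mathcal F$,*
$$R_n(\hat J_n,f)\le2\,\mathcal R_n(f)+o(n^{-\gamma}).$$
*If $s\ge7/2$, and $f\in\mathcal F$ is fixed and has a zero with $f''>0$, then $0<A(f)<\infty$ and*
$$\mathcal R_n(f)\sim R_n(\tilde J_n,f)\sim A(f)\,n^{-1/6},\qquad R_n(\hat J_n,f)\sim2^{5/6}A(f)\,n^{-1/6}.$$

These constants do not depend on the law of $Z$ or on the window design. Within the range (5), the factor $2^{5/6}$ therefore cannot be reduced by another choice of either. It is removed by smoothing across levels.
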